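# THE STRONG THRESHOLD OF THE NUCLEAR NORM HEURISTIC FOR SQUARE LOW-RANK MATRICES, TO WITHIN O(log n) GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nuclear norm minimization recovers every $n\times n$ matrix of rank at most $r$ from $O(nr)$ Gaussian measurements. In this paper, we determine the number of measurements at which this uniform guarantee begins, up to an additive error of $O(\log n)$. The result holds for real square matrices and all ranks $r\le\rho_0n$, where $\rho_0$ is a small absolute constant. The threshold is given by an explicit integral over the singular values of one Gaussian matrix. When the rank is proportional to $n$, the threshold has order $n^2$, and the transition for a single fixed matrix is spread over order $n$ measurements. The transition for all matrices at once is therefore far sharper. The proof counts the points where the nullspace touches a nonconvex cone, and shows that a small perturbation of the operator cannot move the nullspace away from all of them.

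*Index Terms*— Matrix rank minimization, compressed sensing, phase transitions, nullspace property

## 1. INTRODUCTION

Let $X_0\in\mathbf R^{n\times n}$ be an unknown matrix of low rank, observed through a linear operator $\mathcal A:\mathbf R^{n\times n}\to\mathbf R^p$. The nuclear norm heuristic estimates it by solving

$$\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&\mathcal A(X)=\mathcal A(X_0).\end{array}\tag{1}$$

We say that *uniform recovery* holds if every $X_0$ of rank at most $r$ is the unique solution of (1). By [5, Lemma 6], this happens exactly when $\mathrm{Null}(\mathcal A)$ meets the cone

$$\mathcal K=\Big\{Z:\ \sum_{j>r}\sigma_j(Z)\le\sum_{i\le r}\sigma_i(Z)\Big\}$$

only at zero. We ask how large $p$ must be when $\mathcal A$ has iid $\mathcal N(0,1)$ entries.

Restricted isometry arguments show that $O(nr)$ measurements suffice [2, 3]. Explicit tradeoffs, called strong bounds, were derived from the nullspace in [4] and by Dvijotham and Fazel [1], who used its spherical section property and asked for better probabilistic bounds. Oymak and Hassibi [5] applied Gordon's theorem [6] to $\mathcal K$ and obtained a bound that behaves like $16nr$ at small rank. All of these conditions are only sufficient.

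For one fixed $X_0$ the relevant cone is convex, and much more is known. The transition occurs at the statistical dimension of that cone [7], and at proportional rank it has a Gaussian profile with width of order $n$ [8]. This theory does not apply to $\mathcal K$, which is not convex.

In this paper, we show that for $r\le\rho_0n$ the number $p_*$ defined below locates the uniform transition to within $O(\log n)$ measurements. With $p\ge p_*+1+t$, uniform recovery fails with probability at most $e^{-t/4}$. With $p\le p_*-C\log n$, it fails with probability at least $1-1/n$. The second statement is the main result. For orientation, $p_*/(nr)\to14.028\ldots$ as $r/n\to0$. Section 2 gives a deterministic condition under which failure survives perturbations of the operator. Section 3 verifies that condition for Gaussian operators and ends with the recovery result, Theorem 3.10.

We use several ideas from other work. The sufficient condition is an instance of Stojnic's exponential form of Gordon's inequality [9]. Counting critical points after discarding those with a correlated competitor follows Huang and Sellke [11], and a similarly sharp extreme value occurs in pure spherical spin glasses [10]. Conic programs with random data appear in [12]. Amplifying a small probability by means of small overlaps is an argument of Talagrand [13].

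**Definition** For $g\in\mathbf R^{n\times n}$ let

$$\varphi(g)=\frac12\min_{t\ge0}\Big[\sum_{i\le r}(\sigma_i(g)+t)^2+\sum_{j>r}(\sigma_j(g)-t)_+^2\Big].$$

Put $\Lambda(a)=\log E\,e^{a\varphi(g)}$, where $g$ has iid $\mathcal N(0,1)$ entries. The *tilted dimension* of $\mathcal K$ is

$$p_*=\min_{2/5\le a\le3/5}\ \frac{2\Lambda(a)}{-\log(1-a)}.\tag{2}$$

We write $a_0$ for a minimizer and put $\kappa=-\frac12\log(1-a_0)$, so that $\Lambda(a_0)=\kappa p_*$.

## 2. FAILURE UNDER PERTURBATIONS OF THE OPERATOR

Throughout, $N=n^2$ and $M=nr$. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\hat v=v/|v|$. The letters $c,C$ denote positive absolute constants. We take $r/n$ sufficiently small, and $o(1)$ refers to $r/n\to0$, which forces $n\to\infty$.

Let $g$ have singular values $\sqrt n\lambda_1\ge\dots\ge\sqrt n\lambda_n$. The projection $z$ of $\lambda$ onto the convex cone $\{\sum_{j>r}|z_j|\le\sum_{i\le r}z_i\}$ is

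$$z_i=\lambda_i+\tau\quad(i\le r),\qquad z_j=(\lambda_j-\tau)_+\quad(j>r).$$

Here $\tau\ge0$, and the two sums are equal if $\tau>0$. We call the first $r$ indices the *head* and the others the *tail*. Let $x=x(g)$ have the singular vectors of $g$ and singular values $\sqrt nz$, and put $\nu=g-x$. By von Neumann's trace inequality, $x$ is a nearest point of $\mathcal K$ to $g$, and

$$\varphi(g)=\tfrac12|x|^2=\max_{Z\in\mathcal K}\big(\langle g,Z\rangle-\tfrac12|Z|^2\big),\qquad\langle x,\nu\rangle=0.$$

Call $g$ *smooth* if $\lambda_1,\dots,\lambda_n,\tau$ are distinct and positive. Near such a matrix, $x=\nabla\varphi$ is smooth and is the unique nearest point. Its derivative $J$ is symmetric, with $Jx=x$ and $J\nu=0$. Differentiating the SVD shows that $J$ has $n$ eigenvalues in $\{0,1\}$, and that the others are

$$\frac{z_i-z_j}{\lambda_i-\lambda_j},\qquad\frac{z_i+z_j}{\lambda_i+\lambda_j}\qquad(i<j).\tag{3}$$

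Let $\bar\lambda$ be the mean of $\lambda$ for standard Gaussian $g$. Then $\bar\lambda_1\le2$, and the empirical law of the numbers $\pm\bar\lambda_j$ tends to the semicircle law $\mathrm{sc}$ on $[-2,2]$. If $t>0$, $0\le\gamma t\le1$ and $\ell=1/t+\gamma^2t$, then

$$\int\frac{d\,\mathrm{sc}(\xi)}{\ell-\gamma\xi}=t,\qquad\int\log(\ell-\gamma\xi)\,d\,\mathrm{sc}(\xi)=-\log t+\frac{\gamma^2t^2}2.\tag{4}$$

We also need some constants. With $\theta=(1+a)/(1-a)$, put $\Lambda_0(a)=\theta-\theta^{-1}+2\log\theta$ and $f=-2\Lambda_0(a)/\log(1-a)$. The derivative of $f$ has the sign of $2(\theta+1)^3/\theta^2-f$, and the first term increases for $\theta>2$. Evaluating at $\theta=2.82$ and $2.84$ shows that $f$ has a unique minimizer $a_*$ in $[2/5,3/5]$, whose $\theta$ lies between these values. From now on $\theta$ denotes that value, and

$$\alpha=f(a_*)=2(\theta+1)^3/\theta^2=14.028\ldots,\qquad\lambda_*=\theta+\theta^{-1}\approx3.18,\qquad z_*=\lambda_*+2.$$

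Note that $\alpha=(1-a_*)z_*^2$. Call $g$ *$\epsilon$-regular* if

$$\max_{i\le r}|\lambda_i-\lambda_*|\le\epsilon,\quad\lambda_{r+1}\le2.8+\epsilon,\quad|\tau-2|\le\epsilon,\quad\sum_{j>r}z_j^2\le\epsilon r,\quad|\lambda-\bar\lambda|^2\le\epsilon n.$$

In that case $|x|^2=(z_*^2+O(\epsilon))M$. If $\epsilon=o(1)$, then $x$ has rank $o(n)$.

**Lemma 2.1** *There is $\epsilon_0>0$ such that the following hold for every $\epsilon$-regular $g$ with $\epsilon\le\epsilon_0$.*

*(a) If $\|g'-g\|\le\epsilon\sqrt n$, then $g'$ is $C\epsilon$-regular.*

*(b) $x(g+sx)=(1+s)x$ for $|s|\le1/20$, and for all $Z\in\mathcal K$,*
$$\langle g,Z\rangle-\tfrac12|Z|^2\le\varphi(g)-\tfrac1{40}|Z-x|^2.\tag{5}$$

*(c) If $g$ is smooth, then $0\preceq J\preceq CI$ and $\operatorname{tr}J(I-J)\ge6M$.*

**Proof** (a) Each $\lambda_i$ moves by at most $\epsilon$. The equation for $\tau$ is monotone, so $\tau$ and each $z_j$ move by $O(\epsilon)$. The condition on the tail follows from $z_j'^2\le z_j'(z_j+C\epsilon)$ and $\sum_{j>r}z_j'\le Cr$.

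(b) The vector $\lambda+sz$ is still ordered and nonnegative, with a gap after the head, and its projection is $(1+s)z$. For $b=19/20$, the point $bx$ is therefore at least as close to $\nu+bx$ as $bZ$ is. This gives $\langle\nu,Z\rangle\le\frac b2|Z-x|^2$, which is (5).

(c) The first claim follows from (3) and the gap. For the second, we sum over pairs, with errors that vanish as $\epsilon$ and $r/n$ tend to zero. Pairs in the head contribute $O(r^2)$. By (4) and its derivative, pairs between head and tail contribute $M$ times $2z_*/\theta-2z_*^2/(\theta^2-1)$.

Pairs in the tail have eigenvalues in $[0,1]$, so we may keep only those with $0<z_i\le\sqrt\epsilon$ and $\lambda_j\le2-\epsilon^{1/4}$. Their eigenvalues are $O(\epsilon^{1/4})$, and the omitted $z_i$ sum to at most $\sqrt\epsilon\,r$. By (4) at $\ell=2$, these pairs contribute at least $2z_*M$. The total coefficient is $\alpha(\theta-2)/(\theta-1)>6.3$. ∎

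Adding (5) at two points shows that $x$ is Lipschitz on the $\epsilon_0$-regular matrices.

Let $e\in\mathcal K$ and $y\in\mathbf R^k$ be unit vectors. We call $(e,y)$ *flexible* for $A:\mathbf R^N\to\mathbf R^k$ if there is a linear map $T:\mathbf R^k\to\mathbf R^N$ with

$$\|T\|\le\frac{C_0}{\sqrt M},\qquad\|AT-I\|\le n^{-3},\qquad e+Tb\in\mathcal K\ \text{ whenever }\ \langle y,b\rangle\ge\frac{C_0|b|^2}{\sqrt M}.\tag{6}$$

The absolute constant $C_0\ge1$ is fixed in Lemma 3.7. Up to a negligible error, (6) says that $A(\mathcal K)$ contains a ball with radius of order $\sqrt M$ that passes through $Ae$ with inner normal $y$.

**Theorem 2.2** *Let $1\le L\le M/(50C_0)^2$. Suppose $G:\mathbf R^N\to\mathbf R^p$ has flexible pairs $(e_i,y_i)$, $1\le i\le m$, with*

$$|Ge_i|\le n^{-3},\qquad\Big|\frac1m\sum_iy_ie_i^T\Big|^2\le\frac LM.\tag{7}$$

*If $|A-G|^2\le L$, then there is a unit vector $y$ with the following property. For every orthogonal projection $\Pi$ with $|\Pi y|\ge50C_0\sqrt{L/M}$, the nullspace of $(I-\Pi)A$ contains a nonzero element of $\mathcal K$.*

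**Proof** By (7) and Cauchy-Schwarz, one of the pairs, say $(e,y)$, has $\langle y,(A-G)e\rangle\le L/\sqrt M$. Its map $T$ satisfies $\|AT-I\|\le2C_0\sqrt{L/M}$. Put

$$b_0=\sqrt L\,\frac{\Pi y}{|\Pi y|}-Ae,\qquad b=(AT)^{-1}b_0.$$

Then $|b|\le6\sqrt L$ and $|b-b_0|\le12C_0L/\sqrt M$. Hence

$$\langle y,b\rangle\ge(50C_0-2-12C_0)L/\sqrt M\ge C_0|b|^2/\sqrt M.$$

Thus $Z=e+Tb$ lies in $\mathcal K$. It is nonzero because $|Tb|<1$, and $AZ$ lies in the range of $\Pi$. ∎

## 3. PROBABILISTIC ANALYSIS OF THE THRESHOLD

In this section, we show that slightly below $p_*$ a Gaussian operator satisfies (7) with probability at least $n^{-C}$. Gaussian concentration and Theorem 2.2 then give failure with high probability.

### 3.1. The tilted ensemble

Let $P_a$ have density $e^{a\varphi-\Lambda(a)}$ with respect to the standard Gaussian law $P_0$, and let $E_a$ be its expectation.

**Lemma 3.1** *We have $a_0=a_*+o(1)$ and*
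$$p_*=(1-a_0)E_{a_0}|x|^2=(\alpha+o(1))M.$$
*There is $\eta=o(1)$ such that, with $P_{a_0}$-probability $1-o(1)$, the matrix $g$ is $\eta$-regular and $|\lambda-\bar\lambda|^2\le Cr$.*

**Proof** All estimates are uniform in $0\le a\le2/3$. Under $P_a$, the density of $\lambda$ is proportional to

$$e^{-n|\lambda|^2/2+an|z|^2/2}\prod_{i<j}(\lambda_i^2-\lambda_j^2).\tag{8}$$

Since $|\lambda|^2-|z|^2$ is a squared distance to a convex cone, this density is $(1-a)n$-strongly log-concave. A 1-Lipschitz function of $\lambda$ therefore deviates from its mean by $t$ with probability at most $2e^{-nt^2/6}$.

The function $|x(g)|$ is 1-Lipschitz and at most $2\sqrt r\|g\|$. Hence $\Lambda(3/4)\le CM$, and by convexity $\Lambda'(a)\le CM$. The relative entropy of $P_a$ is thus at most $CM$. Talagrand's inequality [14] bounds the squared Wasserstein distance to $P_0$ by twice this entropy. Since $E_0|\lambda-\bar\lambda|^2\le1$, concentration gives

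$$|\lambda-\bar\lambda|^2\le Cr,\qquad|z|^2\le Cr\tag{9}$$

except with probability $e^{-M}$. On this event $\sum_{j>r}z_j\le Cr$, so the semicircle law forces $\tau\ge2-o(1)$.

Next, form a symmetric matrix $S_1$ whose eigenvalues are the head, and a square matrix $S_2$ whose singular values are the tail, using Haar rotations. Relative to the Gaussian weight $e^{-(1-a)n(|S_1|^2+|S_2|^2)/2}$, their joint density is proportional to

$$e^{-an(|\lambda|^2-|z|^2)/2}\prod_{i<j\le r}(\lambda_i+\lambda_j)_+\prod_{i\le r<j}(\lambda_i-\lambda_j)_+(\lambda_i+\lambda_j)_+.$$

This is log-concave in $\lambda$, and invariant under permutations of the head and signed permutations of the tail. It is therefore log-concave in $(S_1,S_2)$ [15]. Hargé's theorem [16] says that a law with log-concave density relative to a Gaussian is, after centering, dominated by that Gaussian on convex functions. Here $ES_1=\mu I$ for some $\mu$, and $ES_2=0$. We conclude that

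$$E\max_{i\le r}|\lambda_i-\mu|\le C\sqrt{r/n},\qquad E\lambda_{r+1}\le2/\sqrt{1-a}.\tag{10}$$

Also $2-o(1)\le\mu\le C$. By concentration, the bounds in (10) hold up to $o(1)$ outside an event of probability $e^{-\sqrt n}$. The exceptional events contribute negligibly below.

Integration by parts in (8) gives, for the functions $f_i=f_i(\lambda_i)$ used next,

$$E\sum_if_i\cdot(\lambda_i-az_i)=\frac1nE\sum_i\Big[f_i'+f_i\sum_{j\ne i}\Big(\frac1{\lambda_i-\lambda_j}+\frac1{\lambda_i+\lambda_j}\Big)\Big].$$

First take $f_i=1$ on the head and $0$ on the tail. The differences within the head cancel, and all other terms are positive. Since $2\int(\mu-\xi)^{-1}d\,\mathrm{sc}=\mu-\sqrt{\mu^2-4}$ for $\mu\ge2$, we get

$$\sqrt{(\mu^2-4)_+}\ge a(\mu+2)-o(1).\tag{11}$$

Now fix $\epsilon>0$ and take $f_i=(\lambda_i-2-\epsilon)_+1_{i\in I}$, where $I$ is the tail or all indices. Terms with $j\notin I$ are nonpositive. At most $Cr/\epsilon^2$ indices have $\lambda_j>2+\epsilon/2$. Each pair of these within $I$ contributes at most $2/n$, for a total of $o(r)$. The remaining $j$ are handled by (9). Thus

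$$E\sum_{i\in I}f_i\cdot\Big(\sqrt{(\lambda_i^2-4)_+}-az_i\Big)\le o(r).\tag{12}$$

On the tail, the bracket is at least $(\lambda_i-2)/4$ whenever $f_i>0$. So $\sum_{j>r}(f_j+f_j^2)=o(r)$ in probability. If $\tau>2+\epsilon$, then $\sum_{j>r}f_j\ge\sum_{j>r}z_j\ge r$, so this is unlikely. Also $z_j\le f_j+2\epsilon$ gives $\sum_{j>r}z_j^2\le\sum_{j>r}f_j^2+C\epsilon r$. As $\epsilon$ is arbitrary, $\tau=2+o(1)$ and $\sum_{j>r}z_j^2=o(r)$ in probability.

Taking all indices in (12) and combining with (11) gives $\mu+2=4/(1-a^2)+o(1)$. Hence

$$\Lambda'(a)/M=8/(1-a^2)^2+o(1)=\Lambda_0'(a)+o(1).$$

Integrating yields $a_0\to a_*$ and $p_*/M\to\alpha$. The minimum in (2) is then interior, and stationarity gives $p_*=2(1-a_0)\Lambda'(a_0)$. Regularity follows because $2/\sqrt{1-a_*}<2.78$. ∎

**Lemma 3.2** *For $0<\beta\le1$, the $P_{a_0}$-probability that $g$ is $\epsilon_0$-regular and $|\operatorname{tr}J-(1-a_0)|x|^2|>\beta M$ is at most $2e^{-c\beta^2M}$.*

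**Proof** The Lebesgue density of $P_{a_0}$ is proportional to $e^{-|\nu|^2/2-(1-a_0)|x|^2/2}$. By Lemma 2.1(b), for small $|s|$ the map $g\mapsto g+sx$ is injective on the regular matrices and preserves $\nu$. A change of variables gives

$$E_{a_0}\Big[\det(I+sJ)\,e^{-(1-a_0)(s+s^2/2)|x|^2};\ g\text{ is }\epsilon_0\text{-regular}\Big]\le1.$$

Now use $\log\det(I+sJ)\ge(s-Cs^2)\operatorname{tr}J$ and Markov's inequality with $s=\pm c\beta$. ∎

### 3.2. Excluding correlated null vectors

For a bounded set $S$ and a standard Gaussian $h$, let $\mathcal W(S)=E\exp\sup_{Z\in S}(\langle h,Z\rangle-|Z|^2/2)$. This is the Wills functional [17]. Put

$$\Omega_k(R)=\frac12\int_0^R\big(\sqrt{t^2+4k}-t\big)\,dt.$$

Then $\Omega_k(R)\ge R\sqrt k-R^2/4$ and $\Omega_{kM}(R\sqrt M)=M\Omega_k(R)$. Also

$$\Omega_k(R)=\tfrac k2\big(a-\log(1-a)\big)\qquad\text{when }R^2=ka^2/(1-a).\tag{13}$$

**Lemma 3.3** *Let $P$ be an orthogonal projection with $|PZ|=R$ on a bounded set $S$. If $G$ is standard Gaussian with $k+1$ rows, then*
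$$E\exp\big(-\inf_{Z\in S}|GPZ|\big)\le\mathcal W(S)\,e^{-\Omega_k(R)}.$$

**Proof** Let $\xi$ be standard normal and let $\chi$ be the length of a standard Gaussian vector in $\mathbf R^{k+1}$, independent of everything else. Gordon's comparison [6] says that $\inf_S|GPZ|+R\xi$ stochastically dominates $R\chi+\inf_S\langle h,PZ\rangle$. As in [9], apply $t\mapsto e^{-t}$ to get the bound $\mathcal W(PS)Ee^{-R\chi}$. Choosing a near maximizer from $Ph$ alone and integrating over $(I-P)h$ shows $\mathcal W(PS)\le\mathcal W(S)$.

Under the weight $e^{-t\chi}$, integration by parts gives $E\chi^2+tE\chi=k+1$, and strong log-concavity gives $\operatorname{Var}\chi\le1$. So $E\chi\ge(\sqrt{t^2+4k}-t)/2$. Integrating over $t$ gives $Ee^{-R\chi}\le e^{-\Omega_k(R)}$. ∎

Given $g$, we now let $P$ be the projection onto $x^\perp$. The next three lemmas treat matrices whose cosine with $x$ is small, close to one, and intermediate.

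**Lemma 3.4** *There is $q_1\in(0,1/10)$ with the following property. Let $g$ be $\eta$-regular, and let $G$ be standard Gaussian with $k+1$ rows, where $13M\le k\le15M$. For $u,v\ge0$, the probability that some $Z\in\mathcal K$ satisfies*
$$|PZ|=1,\qquad u\le|\langle Z,\hat x\rangle|\le4q_1,\qquad|GPZ|\le v$$
*is at most $C\exp\big(-\kappa(k-p_*)-u^2M+3v\sqrt M\big)$.*

**Proof** Put $R^2=ka_0^2/(1-a_0)$, which lies between $5M$ and $7M$. We first show that for $h$ with law $P_{a_0}$,

$$E\,e^{t\langle h,\hat x\rangle}\le Ce^{2t^2/3}\qquad(0\le t\le4q_1R).\tag{14}$$

Here let $\lambda$ refer to $h$, and let $D$ be its distance from $\{\max_j\lambda_j\le4,\ |\lambda|^2\le1.05n\}$. By Lemma 3.1 and concentration, $Ee^{nD^2/10}\le C$. Write $h=\sqrt n(h_1+h_2)$, where $h_1$ has singular values $\min(\lambda_j,5)$. Since $t\|\hat x\|\le Cq_1\sqrt n$ and $\|h_2\|_*\le D^2$, the second part adds at most $Cq_1nD^2$ to the exponent.

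For the first part, rotation invariance lets us replace $\hat x$ by $U\operatorname{diag}(\hat z)V^T$, where $U,V$ are independent Haar frames with $o(n)$ columns. A matrix of this shape with iid $\mathcal N(0,1/n)$ entries has conditional mean $(1-o(1))U$ given its polar factor $U$. Jensen's inequality and a Gaussian integral therefore bound the expectation given $\lambda$ by

$$\prod_{i,j}\Big(1-(1+o(1))\,t^2\hat z_i^2\min(\lambda_j,5)^2/n\Big)^{-1/2}\le e^{0.55t^2|\lambda|^2/n}$$

for small $q_1$. Since $|\lambda|^2\le1.2n+CD^2$, this proves (14).

Rescale so that $|PZ|=R$. By symmetry, it suffices to consider the slices $S_t$ on which $t\le\langle Z,\hat x\rangle\le t+1$. On $S_t$,

$$\langle h,Z\rangle-\tfrac12|Z|^2\le a_0\varphi(h+t\hat x)-t^2+\frac{1-a_0}{2a_0}\big(R^2+(t+1)^2\big).$$

The last fraction is below $0.6$. Shifting the Gaussian and using (14) gives $\mathcal W(S_t)\le C\exp(\kappa p_*+ka_0/2-t^2/5)$. Apply Lemma 3.3 and (13), and sum over $t=uR,uR+1,\dots$. ∎

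**Lemma 3.5** *There is $q_2<1$ such that, with $P_{a_0}$-probability $1-o(1)$,*
$$E_h\sup\Big\{\frac{\langle h,PZ\rangle}{|PZ|}:\ Z\in\mathcal K,\ \langle\nu,Z\rangle\ge0,\ q_2\le\langle\hat Z,\hat x\rangle<1\Big\}\le(1-10^{-4})\sqrt{\alpha M},\tag{15}$$
*where $h$ is standard Gaussian.*

**Proof** Let $\beta=10^{-5}$. For a small constant $\epsilon$, let $\mathcal E$ be the set of $(g,h)$ such that $g$ is smooth and $\epsilon$-regular, and either $\langle h,Jh\rangle>(\alpha+\beta)M$ or $|Jh|^2>\frac23\alpha M$. Lemmas 3.2 and 2.1(c), with Bernstein's inequality, give $(P_{a_0}\otimes P_0)(\mathcal E)\le e^{-cM}$, where $c$ does not depend on $\epsilon$. On the $\epsilon$-regular matrices, $dP_{a_0}/dP_0$ varies by a factor of at most $e^{C\epsilon M}$. Fix $\epsilon$ with $C\epsilon<c/2$.

The rotations $(g_t,h_t)=(g\cos t+h\sin t,\ h\cos t-g\sin t)$ preserve $P_0\otimes P_0$. Consider the pairs whose orbit spends more than a fraction $N^{-2}$ of some interval $[0,t]$ in $\mathcal E$. By the maximal ergodic inequality, their Gaussian measure is at most $N^2$ times that of $\mathcal E$. Those with $\epsilon$-regular $g$ therefore have $P_{a_0}\otimes P_0$-probability $o(1)$, and we discard them.

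We may also assume that $g$ is $\eta$-regular, $\|h\|\le3\sqrt n$ and $|\langle h,x\rangle|\le M$. For $t$ below a small constant $t_0$, the matrix $g_t$ is $\epsilon$-regular, and almost surely it is smooth for almost all such $t$. We have

$$\frac d{dt}x(g_t)=J(g_t)h_t,\qquad\frac{d^2}{dt^2}\varphi(g_t)=\langle h_t,J(g_t)h_t\rangle-|x(g_t)|^2.$$

These are $O(N)$, so the time spent in $\mathcal E$ is negligible. For all $t\le t_0$, integration gives

$$|x(g_t)-x|\le t\sqrt{0.7\alpha M},\qquad\varphi(g_t)\le\tfrac12|x|^2+t\langle h,x\rangle+\tfrac12t^2\big((\alpha+2\beta)M-|x|^2\big).$$

Scale a matrix in (15) to the form $Z=x+d$ with $d\perp x$, and define $t$ by $|d|=t\sqrt{\alpha M}$. If $q_2$ is close enough to one, then $t\le t_0$. Apply (5) at $g_t$ and use $\langle g,Z\rangle\ge|x|^2$. The result is

$$\sin t\,\langle h,d\rangle\le t^2M\Big(\alpha+\beta+Ct-\frac{\alpha(1-\sqrt{0.7})^2}{40}\Big).$$

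For small $t_0$ this gives $\langle h,d\rangle/|d|\le(1-5\cdot10^{-4})\sqrt{\alpha M}$. By Fubini's theorem, this bounds the median over $h$ for $g$ outside a set of probability $o(1)$. The supremum is 1-Lipschitz in $h$, so its mean exceeds its median by at most one. ∎

Let $\mathcal G$ be the set of smooth $\eta$-regular matrices that satisfy (15), $|\lambda-\bar\lambda|^2\le Cr$ and $|\operatorname{tr}J-p_*|\le C\sqrt M$. Under $P_{a_0}$, the variance of $|x|$ is bounded. Lemmas 3.1, 3.2 and 3.5 thus give $P_{a_0}(\mathcal G)\ge1/2$ for a suitable $C$.

**Lemma 3.6** *Let $g\in\mathcal G$, and let $G$ be standard Gaussian with $(\alpha+o(1))M$ rows. With probability at least $1-e^{-cM}$, there is no $g'\in\mathcal G$ for which $x'=x(g')$ satisfies*
$$GPx'=0,\qquad\langle\nu,x'\rangle\ge0,\qquad q_1^2\le\langle\hat x',\hat x\rangle<1.$$

**Proof** A subset of a sphere centered at zero has $\log\mathcal W(S)\le E\sup_S\langle h,Z\rangle$, by Gaussian concentration. So Lemma 3.3 and (15) exclude cosines above $q_2$. By a union bound, it remains to treat cosines within $1/n$ of a given $q\in[q_1^2,q_2]$.

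Put $u=\sqrt{(1-q)/(1+q)}$. For parameters $\omega,\chi>0$ and $v\in[u,1]$, chosen below, set

$$\sigma=\tfrac12\Big(\frac vu+\frac uv\Big),\quad\zeta=\tfrac12\Big(\frac vu-\frac uv\Big),\quad\beta=\frac\omega{\sqrt{1-q^2}},\quad s=(1-q)\chi,\quad t=s+1-q.$$

Thus $\sigma^2=1+\zeta^2$. Our choices will keep $\beta\sigma s=\omega\chi(v+u^2/v)/2$ and $\beta\zeta t=\omega(1+\chi)(v-u^2/v)/2$ below $3/4$. Let $S$ consist of the matrices $x'$ with the given cosine and $\langle\nu,x'\rangle\ge0$, rescaled so that $|PZ|=\omega\sqrt M$. We claim that $\log\mathcal W(S)\le(F+o(1))M$, where

$$F=\log\Big(1+\frac1\chi\Big)+\frac{\chi\omega^2(1+u^2)}2+\frac{(2\chi+1)\omega^2}8\Big(v-\frac{u^2}v\Big)^2+\omega\Big(v+\frac1v\Big).$$

Write $\nu=\sqrt n(B-\tau W)$, where $W$ is the partial isometry of the head and $B$ is supported on the tail. Then $\|B\|\le2+o(1)$. By regularity, each $Z\in S$ equals $\beta\sqrt n(U_0V_0^T+Q)$, where $U_0,V_0$ have $r$ orthonormal columns and

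$$\langle U_0V_0^T,W\rangle=(q+o(1))r,\qquad|Q|^2=o(r),\qquad\|Q\|_*\le(1+o(1))r.$$

Put $Y=h/\sqrt n+\zeta B$. Let $Y_1$ have the singular vectors of $Y$ and singular values $\sigma\bar\lambda$. The matrix $B$ is within $C\sqrt r$ of a matrix with singular values $\bar\lambda$. After a Haar rotation, it can therefore be coupled within mean distance $C\sqrt r$ to an independent copy of $h/\sqrt n$. Hence $E|Y-Y_1|\le C\sqrt r$.

Since $E\exp(2\sup_S\langle h,Z\rangle)\le e^{CM}$, concentration and Cauchy-Schwarz show that the event $|Y-Y_1|>C'\sqrt r$ contributes at most one to $\mathcal W(S)$, for a large constant $C'$. Off this event, $\langle Y,Q\rangle\le(2\sigma+o(1))r$. Adding $\zeta\langle\nu,Z\rangle\ge0$, we obtain

$$\langle h,Z\rangle-\tfrac12|Z|^2\le n\beta\langle Y,U_0V_0^T\rangle+M\big[2\beta(\sigma-\zeta q)-\tfrac12\beta^2+o(1)\big].\tag{16}$$

We bound the first term by an integral, as in PAC-Bayesian estimates [18]. Let $\ell_0=1/t+\beta^2\zeta^2t$ and $\ell_1=1/s+\beta^2\sigma^2s$. Put $\mathcal I=(n/2\pi)^M\int e^{n\Phi}\,dU\,dV$, over $U,V\in\mathbf R^{n\times r}$, where

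$$\Phi=\big\langle\beta Y+\ell_0(1-\sqrt{r/n})W,\ UV^T\big\rangle-\tfrac12\beta^2|UV^T|^2-\tfrac12\ell_0(|U|^2+|V|^2).$$

Averaging over $h$ cancels the quartic term and leaves a Gaussian integral. The directions of $W$ add $O(r^2\log(n/r))=o(M)$ to its logarithm. By (4),

$$\log E\,\mathcal I=M\big[\log t-\tfrac12\beta^2\zeta^2t^2+o(1)\big].\tag{17}$$

For a lower bound on $\mathcal I$, apply Jensen's inequality with the following law. The columns of $\binom UV$ are independent Gaussians centered at those of $\binom{U_0}{V_0}$, with covariance

$$\frac1n\begin{bmatrix}\ell_1I&-\beta Y_1\\-\beta Y_1^T&\ell_1I\end{bmatrix}^{-1}.$$

By (4), its entropy relative to the measure in $\mathcal I$ is $M[1+\log s-\beta^2\sigma^2s^2/2+o(1)]$. The noise adds $M(\beta^2\sigma^2s^2+o(1))$ to the mean of $n\beta\langle Y,UV^T\rangle$, and $o(M)$ to the term containing $W$. Both $U^TU$ and $V^TV$ equal $(1+s)I$ up to an error whose operator norm is $o(1)$ in mean square. Therefore

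$$\log\mathcal I\ge n\beta\langle Y,U_0V_0^T\rangle+M\big[1+\log s+\tfrac12\beta^2\sigma^2s^2-\tfrac12\beta^2(1+s)^2-\ell_0t-o(1)\big].$$

Together with (16) and (17), this bounds $M^{-1}\log\mathcal W(S)$ by

$$\log(t/s)+\beta^2s+\tfrac12\beta^2\zeta^2(t^2-s^2)+2\beta(\sigma-\zeta q)+o(1)=F+o(1).$$

By Lemma 3.3, it now suffices to make $F-\Omega_\alpha(\omega)$ uniformly negative. There are two cases.

If $u\ge7/9$, take $v=u$, $\omega=\theta-\theta^{-1}$ and $\chi=1/(\theta^2-1)$. Equation (13) at $a_*$ gives $\Omega_\alpha(\omega)=2\log\theta+1-\theta^{-2}+2\omega$, so

$$F-\Omega_\alpha(\omega)=-(1-\theta^{-2})(1-u)\Big[\frac{1+u}2-\frac{\theta(1-u)}u\Big].$$

This is uniformly negative because $\theta<3$ and $q\ge q_1^2$.

If $u<7/9$, take $v=5/6$, $\omega=1$ and $\chi=3/4$. Then $F$ is convex in $u^2$. Its values at $u=0$ and $u=7/9$ are below $3.473$ and $3.487$, while $\Omega_\alpha(1)\ge\sqrt{14}-1/4>3.491$. ∎

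### 3.3. Counting flexible pairs

Write $\Pi_y$ for the projection onto $y^\perp$.

**Lemma 3.7** *Let $g\in\mathcal G$, and let $y\in\mathbf R^k$ be a unit vector, where $k\le15M$. Suppose $\Pi_yAP$ is a standard Gaussian map from $x^\perp$ to $y^\perp$. There is an event determined by this map, of probability at least $1-e^{-cM}$, on which $(\hat x,y)$ is flexible for $A$ provided that $|A^Ty+\nu|\le n^{-5}$ and $|A\hat x|\le\sqrt M$.*

**Proof** Write $\hat x=\sum_j\hat z_ju_jv_j^T$. Let $I$ be the set of tail indices with $0<z_j\le\sqrt\eta$. For vectors $w_j$ orthogonal to the column space of $x$, put

$$Dw=\sum_{j\in I}\sqrt{\hat z_j}\,w_jv_j^T.$$

The range of $D$ is orthogonal to $x$ and $\nu$. Regularity gives $\operatorname{tr}D^TD=(1+o(1))n\sqrt r$ and $\|D\|^2=o(1/\sqrt r)$. Let $W$ again be the partial isometry of the head. By Gordon's comparison and concentration, with probability at least $1-e^{-cM}$ we have $|\Pi_yAP\hat W|\le C\sqrt M$, and $\Pi_yAD$ maps onto $y^\perp$ with smallest singular value at least $\frac12(n\sqrt r)^{1/2}$.

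Given $b$, put $t=\langle y,b\rangle/(\tau\sqrt M)$. Let $w$ be the minimum norm solution of $\Pi_yADw=\Pi_y(b-tA\hat W)$, and define $Tb=t\hat W+Dw$. Then $|w|^2\le C|b|^2/(n\sqrt r)$, so $\|T\|\le C/\sqrt M$. Since $\langle\nu,\hat W\rangle=-\tau\sqrt M$, we also have $\|AT-I\|\le n^{-3}$.

The matrix $\hat x+Tb$ still splits into two blocks with orthogonal row and column spaces. For $t\ge0$, the nuclear norm of the rank $r$ block has grown by $t\sqrt r$. That of the other block has grown by at most

$$\sum_{j\in I}\Big(\sqrt{\hat z_j^2+\hat z_j|w_j|^2}-\hat z_j\Big)\le\tfrac12|w|^2.$$

So $\hat x+Tb\in\mathcal K$ once $t\sqrt r\ge|w|^2/2$. This proves (6) for a suitable $C_0$. ∎

**Lemma 3.8** *Let $0\preceq J_0\preceq CI$ satisfy $\operatorname{tr}J_0(I-J_0)\ge M$ and $|\operatorname{tr}J_0-k|\le C\sqrt M$, where $k\le15M$. For standard Gaussian $\Gamma$ with $k$ rows, put*
$$Q=(-1)^k\det\begin{bmatrix}I-J_0&\Gamma^T\\\Gamma J_0&0\end{bmatrix}.$$
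*Then $EQ\ge c\,k!/\sqrt M$ and $EQ^2\le k!\,(k+2)!$.*

**Proof** Diagonalize $J_0$, with eigenvalues $d_i$, and write

$$f(t)=\prod_i(1-d_i+d_it)=\sum_I\pi_It^{|I|},\qquad\pi_I=\prod_{i\in I}d_i\prod_{i\notin I}(1-d_i).$$

The $\pi_I$ may be negative. Still, with $V=\sum_id_i(1-d_i)\ge M$,

$$|f(e^{i\xi})|^2=\prod_i\big(1-2d_i(1-d_i)(1-\cos\xi)\big)\le e^{-2V(1-\cos\xi)}.\tag{18}$$

The Schur complement and Cauchy-Binet formulas give $Q=\sum_{|I|=k}\pi_I\det(\Gamma_I)^2$. So $EQ$ is $k!$ times the coefficient $[t^k]f$. For $|\xi|\le M^{-2/5}$ we have $\log f(e^{i\xi})=i\xi\operatorname{tr}J_0-V\xi^2/2+o(1)$. Fourier inversion and (18) give the first claim.

If $|I\setminus I'|=j$, Gram-Schmidt on the common columns gives

$$E\det(\Gamma_I)^2\det(\Gamma_{I'})^2=\frac{k!\,(k+2)!}{(j+1)(j+2)}.$$

There are $\binom{2j}j$ such ordered pairs with a given union and intersection. Let $\xi$ have density proportional to $\sin^4\xi$ on $[0,\pi]$, so that $E(2\cos\xi)^{2j}=2\binom{2j}j/((j+1)(j+2))$. Comparing terms,

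$$EQ^2=\tfrac12k!\,(k+2)!\ E_\xi\,[t^{2k}]\,f(te^{i\xi})f(te^{-i\xi}).$$

By (18), this coefficient has modulus at most one. ∎

**Lemma 3.9** *There are absolute constants $C_1,C$ such that a standard Gaussian $G$ with $p=\lfloor p_*-C_1\log n\rfloor$ rows has, with probability at least $n^{-C}$, flexible pairs satisfying (7) with $C\log n$ in place of $L$.*

**Proof** Let $\delta=n^{-12}$. For $g\in\mathcal G$ and $y\in\mathbf R^p$ with $1\le|y|\le1+\delta$, put

$$\Psi(g,y)=(Gx,\ \nu+G^Ty),\qquad G_0=\Pi_yGP.$$

Let $H$ be an auxiliary standard Gaussian operator with $L=\lceil C_2\log n\rceil$ rows. We choose $C_1$ first and $C_2$ afterwards. Call $(g,y)$ *good* for $G$ if $|\Psi|\le n^{-10}$, the derivative $D\Psi$ is nonsingular, and the following hold.

(i) With $H$-probability at least $1-e^{-\sqrt n}$, the pair $(\hat x,(\hat y,0))$ is flexible for $\binom GH$.

(ii) No $g'\in\mathcal G$ has $x'\ne x$, $Gx'=Gx$, $\langle\nu,x'\rangle\ge0$ and $\langle\hat x',\hat x\rangle\ge q_1^2$.

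(iii) No $Z\in\mathcal K$ has $|PZ|=1$, $\sqrt{L/M}\le|\langle Z,\hat x\rangle|\le4q_1$ and $|G_0Z|\le1/n$.

(iv) With $H$-probability at least $1-e^{-L/10}$, no $Z\in\mathcal K$ has $|PZ|=1$, $|\langle Z,\hat x\rangle|\le4q_1$ and $|G_0Z|+|HZ|\le L/(30\sqrt M)$.

Let $w=(w_1,w_2)$ be an independent $\mathcal N(0,\delta^2I_{p+N})$ vector, with density $\psi$. Let $m$ be the number of good solutions of $\Psi(g,y)=w$. We show that $m$ has a large mean, that the solutions are nearly orthogonal, and that $m$ is never too large.

*The mean.* By the area formula,

$$Em=\iint E_G\big[\psi(\Psi)\,|\det D\Psi|\,1_{\text{good}}\big]\,dy\,dg.\tag{19}$$

Fix $(g,y)$, and use orthonormal bases beginning with $\hat x,\hat\nu$ and with $\hat y$. The weight $\psi(\Psi)$ involves only the first row and column of $G$. A Gaussian integral gives

$$E_G\,\psi(\Psi)\ge c\,(2\pi)^{-(N+p)/2}|x|^{-p}e^{-|\nu|^2/2}.$$

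Reweight the law of $G$ by $\psi(\Psi)$. The entries remain independent Gaussians, and $G_0$ remains standard. The corner entry $\xi=\langle\hat y,G\hat x\rangle$ is centered, with variance $s^2=\delta^2/(\delta^2+|x|^2+|y|^2)$.

Under this law there is an event $\mathcal B$, independent of $\xi$ and of probability at least $1-n^{-20}$, on which $|\xi|\le s$ implies (i)–(iv) and $|\Psi|\le n^{-10}$. The last bound holds because the coordinates of $\Psi$ have means and standard deviations at most $\delta$. Condition (i) follows from Lemma 3.7 and Markov's inequality.

For (ii), the equation $Gx'=Gx$ puts $G_0x'$ in the span of $\Pi_yGx$, which is nonzero and independent of $G_0$. Remove that direction and apply Lemma 3.6. A cosine equal to one forces $x'=x$. Condition (iii) follows from Lemma 3.4.

For (iv), remove the direction $Hx$ from the output of $H$. The remaining rows annihilate $x$, and together with $G_0$ they form a standard Gaussian map on $x^\perp$ with $p+L-2$ rows. Since $0.32<\kappa<0.33$, Lemma 3.4 and Markov's inequality show that (iv) fails with probability at most $Cn^{C_1}e^{-L/10}$. This is small enough when $C_2$ is large in terms of $C_1$.

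Now $D\Psi(\dot g,\dot y)=(GJ\dot g,\ (I-J)\dot g+G^T\dot y)$, where $Jx=x$ and $J\nu=0$. Expand the determinant along the column of $\hat\nu$. The entry $\xi$ occurs exactly twice, and $\det D\Psi$ is a quadratic polynomial in $\xi$ with leading coefficient $\pm Q$. Here $Q$ is as in Lemma 3.8, with $k=p-1$ and with $J_0$ the restriction of $J$ to $\{x,\nu\}^\perp$.

Such a polynomial satisfies $E_\xi[\,|\det D\Psi|;\ |\xi|\le s]\ge cs^2|Q|$. By Lemma 3.8 and Cauchy-Schwarz, $E[|Q|;\mathcal B]\ge n^{-C}(p/e)^p$. The range of $y$ has volume at least $n^{-C}(2\pi e/p)^{p/2}$. Substituting in (19),

$$Em\ge n^{-C}\int_{\mathcal G}(2\pi)^{-N/2}e^{-|\nu|^2/2}\Big(\frac p{e|x|^2}\Big)^{p/2}dg.$$

The inequality $\log t\le t-1$ bounds the last factor below by $(1-a_0)^{p/2}e^{-(1-a_0)|x|^2/2}$. Hence

$$Em\ge n^{-C}e^{\kappa(p_*-p)}P_{a_0}(\mathcal G).$$

This $C$ does not depend on $C_1$ or $C_2$. Choose $C_1$ so that $Em\ge2N$.

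*The overlaps.* Let $(g,y)$ and $(g',y')$ be distinct good solutions. The set of matrices having a given nearest point in $\mathcal K$ is convex. So if $x=x'$, then $\Psi$ would be constant near $(g,y)$ along the segment joining the two solutions, which contradicts nonsingularity. Thus $x\ne x'$. Also

$$\langle\nu,x'\rangle=\langle w_2,x'-x\rangle=-\langle\nu',x\rangle.$$

Condition (ii) therefore applies to one of the two solutions and gives $\langle\hat x,\hat x'\rangle<q_1^2$.

Call two solutions *opposite* if this cosine is below $-2q_1$. If $j$ solutions are opposite to a given one, the squared norm of the mean of their vectors $\hat x'$ lies between $4q_1^2$ and $1/j+q_1^2$. So $j\le q_1^{-2}$. For solutions that are not opposite, we claim that

$$|\langle\hat x,\hat x'\rangle|\le\sqrt{L/M},\qquad|\langle\hat y,\hat y'\rangle|\le3C_0\sqrt{L/M}.\tag{20}$$

The first bound follows from (iii). Suppose the second is false. With $H$-probability at least $1/3$, we have $|H\hat x'|^2\le2L$ and the pair $(\hat x',(\hat y',0))$ is flexible, with map $T$. For a suitable sign, $b=(\pm\sqrt L\,\hat y,-H\hat x')$ satisfies the condition in (6). Then $Z=\hat x'+Tb$ lies in $\mathcal K$, is within $o(1)$ of $\hat x'$, and has $|G_0Z|+|HZ|=O(n^{-2})$. This contradicts (iv) for $(g,y)$.

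*The number of solutions.* Put $\epsilon=1/(100C_0)$. For a unit vector $e$, the event $|He|^2\le\epsilon L$ has a probability $\pi\ge e^{-CL}\ge n^{-C'}$. Suppose there are $j=\lceil10/\pi\rceil$ solutions other than $(g,y)$, opposite neither to it nor to each other.

By (20) and the joint Gaussian density, any two of the events $|H\hat x_i|^2\le\epsilon L$ occur together with probability $(1+o(1))\pi^2$. The second moment inequality and (i) show that, with $H$-probability at least $1/2$, one of these events occurs and the corresponding pair is flexible. For that pair take

$$b=\Big(\frac L{50\sqrt M}\,\hat y_i,\ -H\hat x_i\Big).$$

Then $|b|^2\le2\epsilon L$, so (6) applies. The matrix $Z=\hat x_i+Tb\in\mathcal K$ has $|PZ|=1+o(1)$ and $|G_0Z|+|HZ|\le L/(50\sqrt M)+O(n^{-2})$. This again contradicts (iv). Since each solution has boundedly many opposites, greedy selection shows that $m\le n^{C_3}$ always, for some constant $C_3$.

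As $Em\ge2N$, we have $m\ge N$ with probability at least $n^{-C_3}$. On that event, restricting the maps in (i) to $\mathbf R^p$ makes every pair $(\hat x_i,\hat y_i)$ flexible for $G$. Finally, (20) gives

$$\Big|\frac1m\sum_i\hat y_i\hat x_i^T\Big|^2\le\frac{1+q_1^{-2}}N+\frac{3C_0L}M\le\frac{C\log n}M.\qquad∎$$

### 3.4. Recovery results

**Theorem 3.10** *There are absolute constants $\rho_0,C>0$ such that the following holds. Let $1\le r\le\rho_0n$, let $p_*$ be given by (2), and let $\mathcal A:\mathbf R^{n\times n}\to\mathbf R^p$ have iid $\mathcal N(0,1)$ entries.*

*(a) If $p\ge p_*+1+t$ with $t\ge0$, then with probability at least $1-e^{-t/4}$, every $X_0$ of rank at most $r$ is the unique solution of (1).*

*(b) If $p\le p_*-C\log n$, then with probability at least $1-1/n$, some $X_0$ of rank at most $r$ is not the unique solution of (1).*

**Proof** (a) Put $k=p-1$ and $R^2=ka_0^2/(1-a_0)$, and let $S=\{Z\in\mathcal K:|Z|=R\}$. On $S$ we have $\langle h,Z\rangle-|Z|^2/2\le a_0\varphi(h)+ka_0/2$. By Lemma 3.3 with $P=I$ and by (13), the nullspace meets $S$ with probability at most $e^{-\kappa(k-p_*)}$. Since $a_0\ge2/5$, we have $\kappa>1/4$. ∎

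(b) Let $p_1=\lfloor p_*-C_1\log n\rfloor$, and let $A$ be standard Gaussian with $p_1$ rows. The operators $G$ in Lemma 3.9 form a set of probability at least $n^{-C}$. By Gaussian concentration, there is $L=O(\log n)$ such that, with probability at least $1-n^{-2}$, one of them satisfies both (7) and $|A-G|^2\le L$. Theorem 2.2 then supplies a unit vector $y$, depending on $A$.

Let $\Pi$ be an independent, uniformly random orthogonal projection of rank $k=\lceil C'L\rceil$. With probability at least $1-e^{-ck}$ we have $|\Pi y|^2\ge k/(2p_1)$. For large $C'$, this exceeds $(50C_0)^2L/M$ and $e^{-ck}\le n^{-2}$. So with probability at least $1-2n^{-2}$, the nullspace of $(I-\Pi)A$ contains a nonzero element of $\mathcal K$.

This nullspace has the law of the nullspace of a Gaussian operator with $p_1-k=p_*-O(\log n)$ rows. Removing further rows only enlarges it. ∎

## 4. CONCLUSIONS AND FUTURE WORK

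We located the strong threshold of the nuclear norm heuristic to within $O(\log n)$ measurements, for real square matrices, Gaussian operators and ranks up to $\rho_0n$. In this range the tilted dimension plays the role for uniform recovery that the statistical dimension plays for one matrix. The transition is narrow because failure can occur in many nearly orthogonal directions, and a small change in the operator has little effect on most of them.

The constant $\rho_0$ comes from limiting arguments, and we have not computed it. We make no claim that (2) is accurate at larger ranks, where the positivity in Lemma 2.1(c) may be lost. It also remains open whether the window has bounded width. For rectangular or positive semidefinite matrices, the same approach would require a new analysis of the tilted ensemble and a new version of Lemma 3.6.
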